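# Active Learning with an ERM Oracle after the First Wrong Label

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An active learner that skips a label must decide what to do with the example. Beygelzimer, Hsu, Langford and Zhang [4] let the current empirical risk minimizer label it and keep it in the training set. They request the true label only when forcing the opposite prediction costs little empirical error. Their threshold is large enough that, with high probability, every synthesized label agrees with the best hypothesis $h^*$. Their analysis rests on this event, as do those of related algorithms [6, 12, 13].

The authors of [4] expected the method to tolerate more aggressive querying, since it discards no hypothesis and so might undo its mistakes. The same freedom could make matters worse. A version space only shrinks, whereas a learner trained on its own predictions can move anywhere. Each wrong label might promote a worse hypothesis, which then writes more wrong labels. *After the first wrong label, does the error recover, stay put, or grow?*

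We answer this for an i.i.d. stream and a finite class $H$ with best error $\nu$.

- **Errors do not compound.** Query the first $m$ labels. Then let any rule that cannot see future examples decide which labels to synthesize. The expected excess error stays forever within twice the worst-case supervised bound $\sqrt{\ln|H|/(2m)}$, and the factor two is sharp (Theorems 1 and 4).
- **A constant threshold gives an approximation.** Replace the threshold of [4] by $K$ mistakes. With probability at least $1-\delta-e^{-(K+1)}$, the limiting error is at most $(1+O(\ln(|H|/\delta)/(K+1)))\nu$. Errors need not be recovered from, even when $|H|=2$ (Theorem 2 and Proposition 1).
- **It needs few labels under any noise.** With this threshold, the expected number of queries in $T$ rounds is polynomial in $K$, $\log|H|$, $\log T$ and the disagreement coefficient (maximized over centers). There is no $\nu T$ term (Theorem 3).
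- **Distrusting synthesized labels makes errors compound.** Give them weight $0<w<1$. With $\nu=0$ and the worst query rule, the error grows polynomially in time, with exact exponent $(1-w)/(1+w)$ (Theorem 5).

Importance weighting [3, 5] avoids the question by randomizing the queries. The closest work concerns model collapse. Accumulating synthetic data costs only a constant factor in linear regression [9], asymptotically in exponential families [7], and for smooth likelihood models [2]. Without such structure, maximum likelihood can collapse [2]. For realizable classification with labels replaced at random, Amin et al. [1] show that ERM can stall, and they design learners that converge (see also [15]). Dmitriev et al. [8] bound online mistakes when any earlier hypothesis may supply the labels. To our knowledge, ours is the first non-collapse guarantee for ERM with an arbitrary finite class, arbitrary noise, and adaptively chosen replacements.

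## 2 Preliminaries

The examples $(x_t,y_t)$ are drawn i.i.d. from a distribution $\mathcal D$ on $\mathcal X\times\{\pm1\}$. Write $\mathrm{err}(h):=\Pr[h(x)\ne y]$ and $d(h,h'):=\Pr[h(x)\ne h'(x)]$. Let $h^*$ minimize $\mathrm{err}$ over the finite class $H$, and let $\nu:=\mathrm{err}(h^*)$. The true losses, whether observed or not, are
$$\ell_t(h):=I[h(x_t)\ne y_t],\qquad M_t(h):=\sum_{s\le t}\ell_s(h).$$
For $\delta\in(0,1)$, put $u:=\ln(5|H|/\delta)$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

We use a standard tail bound. Let $b_s\in\{0,1\}$ be adapted, with conditional means $p_s$, and let $0<\lambda\le1$. Then $\exp(\lambda\sum_s((1-\lambda/2)p_s-b_s))$ and $\exp(\lambda\sum_s(b_s-(1+\lambda)p_s))$ are supermartingales. By Ville's inequality, each of
$$(1-\lambda/2)\sum_{s\le t}p_s\le\sum_{s\le t}b_s+\frac v\lambda,\qquad \sum_{s\le t}b_s\le(1+\lambda)\sum_{s\le t}p_s+\frac v\lambda\tag{1}$$
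holds for all $t$ simultaneously with probability at least $1-e^{-v}$.

## 3 Algorithm

The algorithm takes a weight $w\in(0,\infty]$ and a *query rule*. Let $L_t(h)$ be the total weight of the first $t$ training examples that $h$ misclassifies, and let $L_t^*:=\min_hL_t(h)$.

For $t=1,2,\ldots$:

1. Let $h_t:=\arg\min_hL_{t-1}(h)$, breaking ties by a fixed order on $H$.
2. Receive $x_t$, and ask the rule whether to query.
   (a) If so, add $(x_t,y_t)$ to the training set with weight $1$.
   (b) If not, add $(x_t,h_t(x_t))$ with weight $w$.

We call $h_{t+1}$ the *leader* at time $t$. The rule may be randomized. It may depend on $\mathcal D$, on the past, on $x_t$, and even on $y_t$, but not on later examples. Thus it can model an annotator who sometimes accepts the machine's suggestion. Taking $w=\infty$, with $\infty\cdot0=0$, turns synthesized labels into hard constraints, as in [6].

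The *gap rule* with threshold $K$ queries exactly when
$$\min\{L_{t-1}(h):h(x_t)\ne h_t(x_t)\}-L^*_{t-1}\le K.$$
The algorithm of [4] has $w=1$ and uses this rule with a threshold that grows over time. Below, $K\ge0$ is a fixed integer.

The comparison in [4] is with $h^*$, and it fails once a synthesized label contradicts $h^*$. We compare with the current leader, which no synthesized label contradicts at the moment it is written. Each leader is then nearly as good as the average of its predecessors. The slack at time $t$ moves that average by only $O(t^{-3/2})$, which is summable.

## 4 Analysis

### 4.1 Arbitrary query rules

Among the first $t$ rounds, let $N_t$ count the synthesized labels that differ from the true label, and let $B_t$ count those that differ from the label given by $h^*$. Our potential is $\Psi_t:=L_t^*+N_t$.

The first lemma combines the favorable-bias idea of [4] with the usual follow-the-leader step [14].

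**Lemma 1.** *Let $w\ge1$. For all $a\le t$ and all $h\in H$:*

*(a) $\Psi_t-\Psi_{t-1}\le\ell_t(h_t)$;*

*(b) $M_t(h)-M_a(h)\le\Psi_t-\Psi_a+L_t(h)-L_t^*$, and in particular $M_t(h_{t+1})\le\Psi_t$;*

*(c) $\Psi_t\le M_t(h^*)+(w+1)B_t$.*

*Proof.* Put $\hat L_t(h):=L_t(h)+N_t$, so that $\Psi_t=\min_h\hat L_t(h)$. If round $t$ is queried, or if $h$ agrees with its synthesized label, then $\hat L(h)$ grows by exactly $\ell_t(h)$. Otherwise it grows by $w$ or $w+1$, which is at least $\ell_t(h)$. Applying this to $h_t$ gives (a), and applying it to $h^*$ gives (c). For (b), note that $M_t(h)-M_a(h)\le\hat L_t(h)-\Psi_a$. ∎

The next lemma says that $\Psi_t/t$ essentially never increases.

**Lemma 2.** *Let $w\ge1$, $m\ge1$ and $0<\lambda\le1/4$. With probability at least $1-\delta$, for all $t$ and $h$,*
$$(1-\lambda/2)\,t\,\mathrm{err}(h)\le M_t(h)+u/\lambda,\qquad M_t(h^*)\le(1+\lambda)t\nu+u/\lambda,\tag{2}$$
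*and, for all $t\ge m$,*
$$\mathrm{err}(h_{t+1})\le(1+O(\lambda))\frac{\Psi_m}{m}+O\Big(\frac u{\lambda m}\Big).\tag{3}$$

*Proof.* For $k\ge0$, put $a_k:=2^km$, $\lambda_k:=2^{-k/2}\lambda$ and $\beta_k:=(u+k)/(\lambda_ka_k)$. With parameters $\lambda_k$ and $v=u+k$, apply the first bound in (1) to each $h$, and the second to the losses $\ell_s(h_s)$ for $s>a_k$. Also apply the second bound to $h^*$, with parameters $\lambda$ and $u$. The total failure probability is at most $e^{-u}(1+2|H|\sum_ke^{-k})\le\delta$. Outside this event, (2) holds.

Fix $k$, and write $a,\beta,\mu$ for $a_k,\beta_k,\lambda_k$. Put $\psi_t:=\Psi_t/t$. For $a\le t\le2a$, Lemma 1 gives
$$\mathrm{err}(h_{t+1})\le\frac{\psi_t+\beta}{1-\mu/2},\qquad \Psi_t\le a(\psi_a+\beta)+(1+\mu)\sum_{s=a+1}^t\mathrm{err}(h_s).\tag{4}$$
Let $U:=(\psi_a+3\beta)/(1-2\mu)$, and suppose that $\psi_s\le U$ for $a\le s<t$. Since $(1+\mu)/(1-\mu/2)\le1+2\mu$ and $t-a\le a$,
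$$\Psi_t\le a(\psi_a+\beta)+(t-a)(1+2\mu)(U+\beta)\le(t-a)U+a(\psi_a+3\beta+2\mu U)=tU.$$
By induction, $\psi_t\le U\le e^{3\lambda_k}(\psi_{a_k}+3\beta_k)$ throughout the block. Now $\sum_k\lambda_k=O(\lambda)$ and $\sum_k\beta_k=O(u/(\lambda m))$. Chaining the blocks and using (4) once more gives (3). ∎

**Theorem 1.** *Let $w\ge1$ and $m\ge1$, and use any query rule.*

*(i) Suppose that $\mathbb E\max_h(\mathrm{err}(h)-M_s(h)/s)\le c/\sqrt s$ for all $s$. This holds with $c=\sqrt{\ln|H|/2}$, and also with $c=O(\sqrt{\mathrm{VC}(H)})$. If the first $m$ labels are queried, then for all $t\ge m$,*
$$\mathbb E\,\mathrm{err}(h_{t+1})\le\nu+c\Big(\frac2{\sqrt m}-\frac1{\sqrt t}\Big).$$

*(ii) Whether or not those labels are queried, with probability at least $1-\delta$, for all $t\ge m$,*
$$\mathrm{err}(h_{t+1})\le\nu+O\Big(\sqrt{\frac{\nu u}m}+\frac{u+(w+1)B_m}m\Big).$$

*Proof.* (i) Put $p_t:=\mathbb E\Psi_t/t$. Lemma 1(c) gives $p_m\le\nu$, and Lemma 1(b) gives $\mathbb E\,\mathrm{err}(h_{t+1})\le p_t+c/\sqrt t$. The leader is independent of the next example, so Lemma 1(a) gives $(t+1)p_{t+1}\le tp_t+\mathbb E\,\mathrm{err}(h_{t+1})$. Hence
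$$p_{t+1}-p_t\le\frac c{(t+1)\sqrt t}\le2c\Big(\frac1{\sqrt t}-\frac1{\sqrt{t+1}}\Big),$$
and the sum telescopes.

(ii) Combine Lemma 1(c), (2) and (3), with $\lambda=\min\{1/4,\sqrt{u/(\nu m)}\}$. ∎

Replacing $\delta$ by $\delta/(m(m+1))$ makes (ii) hold for all $m$ at once. A query heuristic therefore keeps the guarantee of its best prefix, although it cannot observe which prefix that is.

Part (i) also covers retraining only at fixed times $m=t_0<t_1<\cdots$, as in [1]. Lemma 1(a) then applies to whole batches, and the step in the proof becomes
$$p_{t_{i+1}}-p_{t_i}\le(1-t_i/t_{i+1})\,c/\sqrt{t_i}\le2c\,(t_i^{-1/2}-t_{i+1}^{-1/2}).$$

### 4.2 A constant threshold

In this subsection, $w=1$ and the algorithm uses the gap rule with threshold $K$.

**Theorem 2.** *With probability at least $1-\delta-e^{-(K+1)}$, for all $t\ge1$,*
$$\mathrm{err}(h_{t+1})\le\Big(1+O\Big(\frac u{K+1}\Big)\Big)\nu+O\Big(\frac{K+u}t\Big).$$

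*Proof.* Suppose that
$$M_s(h^*)-\min_hM_s(h)\le K\quad\text{for all }s<m.\tag{5}$$
If $s<m$ and $B_s=0$, then Lemma 1(b) gives $L_s(h^*)-L_s^*=M_s(h^*)-\Psi_s\le K$. The next point is therefore queried if the leader and $h^*$ disagree on it. By induction, $B_m=0$.

For $t\le m$ we then have $M_t(h_{t+1})\le M_t(h^*)$, so (2) applies, and for $t\ge m$ we have (3). Together they give
$$\mathrm{err}(h_{t+1})\le(1+O(\lambda))\nu+O\Big(\frac u{\lambda\min\{t,m\}}\Big).\tag{6}$$
It remains to choose $\lambda$ and $m$. (If $\nu=0$, take $m=\infty$ and use only (2).)

If $K\ge16u$, take $\lambda=4u/K$ and $m=\lceil K/(3\lambda\nu)\rceil$. By (2), the left side of (5) is at most $\frac32\lambda s\nu+2u/\lambda\le K$.

If $K<16u$, take $\lambda=1/4$ and $m=\lceil(K+1)/(8\nu)\rceil$. Then (5) fails with probability at most $\Pr[M_{m-1}(h^*)\ge K+1]\le(e/8)^{K+1}\le e^{-(K+1)}$.

In both cases, (6) gives the claim. ∎

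The ratio $u/(K+1)$ cannot be improved in general, because a wrong label can be permanent.

**Proposition 1.** *For every $K$ and every $\delta<1/2$, there is a problem with $|H|=2$ on which, with probability $\delta$, the algorithm stops querying and keeps forever a hypothesis with error at least $\big(1+\frac1{K+1}\ln\frac{1-\delta}\delta\big)\nu$.*

*Proof.* Let $g$ and $h^*$ disagree at a single point and be correct elsewhere. Choose the noise at that point so that $R:=\mathrm{err}(g)/\nu$ satisfies $R^{K+1}=(1-\delta)/\delta$. On visits to the point, $L(g)-L(h^*)$ is a $\pm1$ walk that steps up with probability $R/(1+R)$. Once it reaches $\pm(K+1)$, every label is synthesized and the gap only widens. By the gambler's ruin formula, it reaches $-(K+1)$ first with probability $1/(1+R^{K+1})=\delta$. Finally, $R\ge1+\ln R$. ∎

We now count the queries. Since the leader may leave $h^*$, we maximize the disagreement coefficient [10] over centers:
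$$\theta:=\max\Big\{1,\ \sup_{h\in H,\,r>0}\frac{\Pr[\exists h'\in H:\ d(h,h')\le r,\ h'(x)\ne h(x)]}r\Big\}.$$
Let $Q_T$ be the set of queried rounds up to $T$. Let $V_t:=\{h:L_t(h)\le L^*_t+K\}$. Round $t+1$ is queried exactly when two members of $V_t$ disagree on $x_{t+1}$. Hypotheses can leave $V_t$ and return, so an elimination argument does not apply. We work instead with
$$e_t:=\max_{h\in V_t}\mathrm{err}(h)-\mathbb E_t[\Psi_{t+1}-\Psi_t],\qquad S:=\sum_{t=0}^{T-1}\mathbb E\,e_t,$$
where $\mathbb E_t$ conditions on the first $t$ rounds. Lemma 1(a) gives $e_t\ge0$.

The next lemma shows that distant hypotheses cannot stay nearly tied for long unless $S$ is large.

**Lemma 3.** *For $T\ge2$, we have $\mathbb E|Q_T|=O\big(\theta\,(K+1)(K+1+S)\log T\big)$.*

*Proof.* Fix $\rho>0$. Let $\Gamma_t$ be the minimum of $L_t(h)+L_t(h')-2L_t^*$ over pairs with $d(h,h')\ge\rho$, and let $v_t:=(K+1-\Gamma_t)_+$.

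Suppose that $\Gamma_t\le K$, and take a minimizing pair. Both members lie in $V_t$, so both agree with any label synthesized in round $t+1$. Hence $\Gamma_{t+1}\le\Gamma_t+\xi$, where
$$\xi:=\ell_{t+1}(h)+\ell_{t+1}(h')-2(\Psi_{t+1}-\Psi_t)\in\{-2,\ldots,2\}.$$
We have $\mathbb E_t\xi\le2e_t$. Also, $\xi$ is odd whenever $h$ and $h'$ disagree, so $\mathbb E_t\xi^2\ge\rho$. For integers $v\ge1$ and $|\xi|\le2$, we have $(v-\xi)_+^2\ge v^2-2v\xi+\xi^2/2$. Therefore
$$\mathbb E_tv_{t+1}^2-v_t^2\ge\tfrac\rho2\,I[\Gamma_t\le K]-4(K+1)e_t.$$
This also holds when $\Gamma_t>K$, since then $v_t=0$. Summing over $t<T$ gives
$$\rho\sum_{t<T}\Pr[\Gamma_t\le K]\le2(K+1)^2+8(K+1)S.$$

Let $r_t:=\max_{h\in V_t}d(h,h_{t+1})$. Round $t+1$ is queried with conditional probability at most $\theta r_t$. Moreover, $r_t\ge\rho$ implies $\Gamma_t\le K$. The lemma follows from $r_t\le1/T+\sum_\rho2\rho\,I[r_t\ge\rho]$, where $\rho$ ranges over $2^{-i}$ for $0\le i\le\lceil\log_2T\rceil$. ∎

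In the other direction, $S$ is sublinear in the number of queries. Put $z:=K+\ln(2|H|T)$.

**Lemma 4.** *If $T\ge2$ is a power of two, then $S=O\big((\mathbb E|Q_T|+z)^{2/3}z^{1/3}\log T\big)$.*

*Proof.* By Bernstein's inequality and a union bound, the following hold with probability at least $1-1/T$, for all $h,g\in H$ and $0\le a<t\le T$:
$$\sum_{s=a+1}^t(\ell_s(h)-\ell_s(g))\ge(t-a)(\mathrm{err}(h)-\mathrm{err}(g))-O\big(\sqrt{(t-a)d(h,g)z}+z\big),\tag{7}$$
$$t\,d(h,g)\le2\sum_{s\le t}I[h(x_s)\ne g(x_s)]+O(z).\tag{8}$$
Fix $n\in\{1,2,4,\ldots,T/2\}$ and let $g:=h_{n+1}$. For $n\le t\le 2n$, define
$$Y_t:=\Psi_t-\Psi_n-(M_t(g)-M_n(g)),\qquad f_t:=\max_{h\in V_t}\mathrm{err}(h)-\mathrm{err}(g).$$
Since $g$ is determined at time $n$, we have $\sum_{t=n}^{2n-1}\mathbb Ee_t=\mathbb EW$, where $W:=\sum_{t=n}^{2n-1}f_t-Y_{2n}$. Always $W\le2n$, so the failure event contributes at most $1$ to $\mathbb EW$. Assume (7) and (8) from now on.

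The minimum $L^*$ increases only in queried rounds. So every $h\in V_t$ with $n\le t\le2n$ has $L_n(h)\le|Q_T|+K$, and this includes $g$. By (8), $d(h,g)\le r:=\min\{1,R/n\}$, where $R:=C(|Q_T|+z)$ for an absolute constant $C\ge1$.

Let $b:=\lceil n(z/R)^{1/3}\rceil\le n$. For $n\le a\le t\le2n$ with $t-a\le b$, Lemma 1(b) and (7) give
$$Y_t-Y_a\ge(t-a)f_t-E,\qquad\text{where }E=O(\sqrt{brz}+z).\tag{9}$$
As $|f_t|\le r$, it follows that $Y_t-Y_a\ge-br-E$.

Bound the first $b$ terms $f_t$ by $r$, and the others by (9) with $a=t-b$. Telescoping gives
$$\sum_{t=n}^{2n-1}f_t\le br+\frac{nE}b+\frac1b\Big(\sum_{t=2n-b}^{2n-1}Y_t-\sum_{t=n}^{n+b-1}Y_t\Big).$$
Each term of the first sum is at most $Y_{2n}+br+E$. Each term of the second is at least $-br-E$, because $Y_n=0$. Hence
$$W\le3br+(n/b+2)E=O(R^{2/3}z^{1/3}).$$
Apply Jensen's inequality, sum over $n$, and add $e_0\le1$. ∎

**Theorem 3.** *For every distribution $\mathcal D$ and every $T\ge2$,*
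$$\mathbb E|Q_T|=O\big(\theta^3\,(K+\log(|H|T))^4\log^6T\big).$$

*Proof.* Round $T$ up to a power of two, and put $X:=\mathbb E|Q_T|+z$. Since $K+1\le z\le X$, Lemmas 3 and 4 give $X=O(\theta z^{4/3}X^{2/3}\log^2T)$. Solve for $X$. ∎

The general bound in [4] contains a term proportional to $\nu T$, and some such term is necessary for matching the supervised rate in the worst case [3]. A constant threshold removes that term at the price of the factor in Theorem 2. It does so without a query budget or knowledge of $\nu$. The exponents in Theorem 3 are not optimized, and the bound does not improve on the minimax rates of purpose-built algorithms [11].

### 4.3 The factor two is sharp

**Theorem 4.** *For every $\eta>0$ there are integers $n$ and $C$ such that the following holds for all large $m$. There are a class of size $n$, a distribution, and a rule that queries the first $m$ labels such that, for every $w\ge1$, with probability at least $1-\eta$,*
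$$\mathrm{err}(h_{t+1})\ge\nu+(2-\eta)\sqrt{\frac{\ln n}{2m}}\qquad\text{for all }t\ge Cm.$$

The rule passes the lead through groups of successively worse hypotheses. It locks in each lucky winner, which is then overtaken by a luckier member of the next group.

*Proof.* Choose $q,\epsilon\in(0,1)$ and $J$ with $(1-\epsilon)^{3/2}(1+q-q^{J+1})>2-\eta$. We will take $N$ large, and then $m$ large. Define
$$\sigma^2:=\frac{1-\epsilon}4+\frac\epsilon{4(J+1)},\qquad A:=\sigma\sqrt{2\ln N}.$$
Let $s_{-1}=a_{-1}=0$. For $0\le j\le J$, put
$$s_j:=q^{-j},\qquad m_j:=\lceil s_j^2m\rceil,\qquad a_j:=a_{j-1}+(1-\epsilon)A\,\frac{s_j-s_{j-1}}{s_j^2}.$$
Then $a_J=(1-\epsilon)A(1+q-q^{J+1})$.

*The problem.* The class consists of $G_{-1}=\{h^*\}$ and groups $G_0,\ldots,G_J$ of size $N$. Every true label is $+1$. A point specifies a type and the prediction of every hypothesis.

- Each type $(j,s)$, for $0\le j\le J$ and $s=\pm1$, has probability $\epsilon/(2J+2)$. Groups after $j$ predict $s$, groups before $j$ predict $-s$, and members of $G_j$ predict independent fair signs.
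- On the remaining type, predictions are independent, and members of $G_j$ err with probability $\frac12+a_j/((1-\epsilon)\sqrt m)$.

Thus $\nu=1/2$, and members of $G_j$ have error $\nu+a_j/\sqrt m$.

*The rule.* Let $g_j$ minimize $M_{m_j}$ over $G_j$, and let $g_{-1}:=h^*$. In rounds $m_j<t\le m_{j+1}$, where $m_{J+1}:=\infty$, synthesize exactly when $x_t$ has type $(j,-1)$ and $g_j(x_t)=-1$.

*The true losses.* Let $m\to\infty$. By the central limit theorem, the variables $(M_{m_j}(h)-m_j/2)/\sqrt m$ for $h\in G_j$ converge jointly to $s_j^2a_j+\sigma s_j\xi_h+\zeta$. Here the $\xi_h$ are independent standard normals, and $\zeta$ is a shared centered normal with variance at most $s_j^2/4$. The limiting minimum is almost surely unique. As $N\to\infty$, it equals $s_j^2a_j-As_j+o_P(A)$.

The hypothesis $g_{j-1}$ is independent of the examples that follow its selection. So its limiting value at time $m_j$ is $s_j^2a_{j-1}-As_{j-1}+o_P(A)$. This exceeds the preceding minimum by $\epsilon A(s_j-s_{j-1})+o_P(A)$.

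Hence, for large $N$ and then large $m$, the following has probability at least $1-\eta/2$. For every $j$, at time $m_j$, the hypothesis $g_j$ has at least $m^{1/4}$ fewer true mistakes than every other member of $G_j\cup\{g_{j-1}\}$.

*The run.* First suppose that $w=1$ and that every synthesized label is $-1$. Both $g_j$ and all later groups agree with all labels synthesized up to time $m_{j+1}$. We claim that during $[m_j,m_{j+1}]$, the hypothesis $g_j$ is strictly ahead of every other $h\in G_{-1}\cup\cdots\cup G_j$.

At time $m_j$ it leads by at least $m^{1/4}$, by the previous paragraph and induction on $j$. Afterwards, $L(h)-L(g_j)$ is a random walk with steps in $\{-1,0,1\}$ and drift at least $\epsilon/(4J+4)-a_J/\sqrt m$. For large $m$ this drift is bounded below by a positive constant. So the probability that any of these walks reaches zero tends to $0$, which proves the claim. A weight $w>1$ only increases these leads.

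The leader is therefore always $g_j$ or a member of a later group, and it does synthesize $-1$. So the actual run coincides with the one just analyzed. From time $m_J$ on, the leader is $g_J$, whose excess error is $a_J/\sqrt m$. To finish, note that $A\ge\sqrt{(1-\epsilon)\ln N/2}$ and $\ln|H|/\ln N\to1$. ∎

With $J=0$, the same construction shows that $\sqrt{\ln|H|/(2m)}$ is the asymptotic worst case for supervised ERM. So arbitrary self-labeling exactly doubles the worst case.

### 4.4 Weights below one

Giving less weight to contaminated data can help in mean estimation [1]. Here it destroys the guarantee.

**Theorem 5.** *Let $0<w<1$ and $\alpha:=(1-w)/(1+w)$. Suppose that $\nu=0$ and that the first $m$ labels are queried.*

*(i) For every rule and all $t\ge m$, $\ \mathbb E\,\mathrm{err}(h_{t+1})=O\big(\frac{\ln|H|}m(t/m)^\alpha\big)$.*

*(ii) For every $0<\alpha'<\alpha$ there is a constant $c>0$ with the following property. For each $m$ there are a class of VC dimension one and size $O(\log 2m)$, a tie-breaking order, a distribution, and a rule such that, with probability at least $0.9$,*
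$$\mathrm{err}(h_{t+1})\ge c\min\{1,(t/m)^{\alpha'}/m\}\qquad\text{for all }t\ge m.$$
*In (ii) and its proof, constants may depend on $w$ and $\alpha'$.*

*Proof of (i).* Let $h:=h_{t+1}$, and let $\tilde\ell_s$ be the weighted training loss in round $s$. Put $f_s:=h^*$ for $s\le m$ and $f_s:=h_s$ for $s>m$. We have $L_t(h)\le L_t(h^*)$. Since $L_m^*=0$, we also have $L_t(h)\le\sum_{s\le t}\tilde\ell_s(f_s)$. Hence
$$\sum_{s\le t}\Big[2w\big(\tilde\ell_s(h)-\tilde\ell_s(f_s)\big)+(1-w)\big(\tilde\ell_s(h)-\tilde\ell_s(h^*)\big)\Big]\le0.$$
Write $\ell=\ell_s(h)$ and $\ell'=\ell_s(f_s)$. A queried round contributes $(1+w)\ell-2w\ell'$. A synthesized round contributes $w(1+w)|\ell-\ell'|-w(1-w)\ell'$. Both are at least $w(1+w)\ell-2w\ell'$, so
$$M_t(h_{t+1})\le(1+\alpha)\sum_{s=m+1}^t\ell_s(h_s).$$

The first supermartingale in Section 2 gives $\mathbb E\max_h((1-\lambda/2)t\,\mathrm{err}(h)-M_t(h))\le\ln|H|/\lambda$. Take $\lambda=\lambda_t:=\sqrt{m/t}$, and put $F_t:=\sum_{s=m+1}^t\mathbb E\,\mathrm{err}(h_s)$. Then
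$$\mathbb E\,\mathrm{err}(h_{t+1})=F_{t+1}-F_t\le\frac{(1+\lambda_t)(1+\alpha)}tF_t+\frac{2\ln|H|}{\sqrt{mt}}.$$
Since $\sum_{t\ge m}\lambda_t/t\le3$, unrolling gives
$$F_t=O\Big(\ln|H|\sum_{s=m}^t\frac{(t/s)^{1+\alpha}}{\sqrt{ms}}\Big)=O\big((t/m)^{1+\alpha}\ln|H|\big).$$
Substituting this into the previous display proves (i). ∎

*Proof of (ii).* For $0<p<w$ and $\gamma>1$, put $a:=w(1+p)$ and $b:=p(1-w)/(\gamma-1)-a$. As $\gamma\downarrow1$ and then $p\uparrow w$, the ratio $\ln\gamma/\ln(1+a/b)$ tends to $\alpha$. So we can fix $p$, $\gamma$ and $\Lambda$ with $b>0$, $\Lambda>1+a/b$ and $\gamma\ge\Lambda^{\alpha'}$.

*The problem.* Put $c_*:=(\gamma-1)/(2\gamma)$, $c_{-1}:=0$, and $c_k:=\gamma^kc_*/(20m)$ for $k\ge0$. Let $J$ be the last index with $c_J\le c_*$. For $0\le k\le J$, create a point $C_k$ of mass $\Delta_k:=c_k-c_{k-1}$ and a point $P_k$ of mass $pc_k$. These masses total at most one. Place the remaining mass on one further point.

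All true labels are $+1$, and $g_{-1}:=h^*\equiv+1$. The hypothesis $g_k$ errs exactly on $\{C_0,\ldots,C_k,P_k\}$. These sets are paths from the root of a tree, so the VC dimension is one. Break ties in the order $g_0,\ldots,g_J,h^*$. With probability at least $0.95$, the first $m$ examples avoid $C_0$ and $P_0$, and then the leader at time $m$ is $g_0$.

*The rule.* We will choose $\epsilon$ small, then $\zeta$ small, and then $n$ a large constant multiple of $m$. Phase $j$ starts at the time $\tau_j$ when $g_j$ becomes the leader, with $\tau_0:=m$. Put $\tau'_0:=n$, and $\tau'_j:=\lceil(1+\epsilon)\tau_j\rceil$ for $j\ge1$.

Through round $\tau_j'$ the rule synthesizes everything, which leaves the leader unchanged. It then queries exactly the points $P_0,\ldots,P_j$, until the leader changes at time $\tau_{j+1}$. In phase $J$ it synthesizes forever.

*Drifts.* Let $U_k:=(L(g_k)-L(g_{k-1}))/\Delta_k$. The two hypotheses differ only on $C_k$, $P_k$ and $P_{k-1}$. Adding the contributions of these points gives the conditional mean increment of $U_k$ in phase $j$:

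| | through round $\tau'_j$ | after round $\tau'_j$ |
|---|---|---|
| $k\ge j+2$ | $a$ | $a$ |
| $k=j+1$ | $a':=a+2wp/(\gamma-1)$ | $-b$ |
| $k\le j$ | at most $-(w-p)$ | $-(w-p)$ |

In each of the first $m$ rounds, the mean increment is $1+p$. In every round, the conditional variance is at most $3c_k/\Delta_k^2$, and these bounds sum over $k$ to $O(m)$.

Let $\bar U_k(t)$ be $am$ plus the sum of the conditional mean increments in rounds $m+1,\ldots,t$. Apply Kolmogorov's maximal inequality for martingales on dyadic intervals. Once $n\ge4m/\zeta$, it shows that
$$|U_k(t)-\bar U_k(t)|\le\zeta t\qquad\text{for all }k\text{ and all }t\ge n,$$
except with probability $O(m/(\zeta^2n))$. Our choice of $n$ makes this at most $0.05$.

*The run.* Suppose that phases $0,\ldots,j$ have begun, where $j<J$. Let $\tau'_j\le t\le\tau_{j+1}$.

- For $k\ge j+2$, we have $U_k(t)\ge(a-\zeta)t>0$.
- For $1\le k\le j$, we have $U_k(\tau_k)\le0$ and $t-\tau_k\ge\epsilon t/(1+\epsilon)$. So $U_k(t)\le-(w-p)(t-\tau_k)+2\zeta t<0$.
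- For $k=0$, we have $U_0(t)\le am-(w-p)(t-m)+\zeta t<0$.

The next leader can therefore only be $g_{j+1}$. Moreover,
$$U_{j+1}(t)\le a\tau_j+a'(\tau_j'-\tau_j)-b(t-\tau'_j)+\zeta t,$$
and $g_j$ has lost the lead by the time this is negative. Hence
$$\tau_{j+1}\le1+\frac{a\tau_j+a'(\tau'_j-\tau_j)+b\tau_j'}{b-\zeta}.$$
This is $O(m)$ for $j=0$. For $j\ge1$ it is at most $\Lambda\tau_j$, by the choice of $\epsilon$, $\zeta$ and $n$.

Thus every time $t$ in phase $j<J$ satisfies $t=O(m\Lambda^j)$, and the leader's error is at least $c_j=\Omega((t/m)^{\alpha'}/m)$. In phase $J$, the error is at least $c_*/\gamma$. ∎

The rule in (ii) is adversarial, and we do not claim that the gap rule behaves this way. On this noiseless problem, any fixed weight below one lets the error climb from $O(1/m)$ to a constant. With weight one or more, Theorem 1 keeps it at $O(u/m)$ forever, with probability at least $1-\delta$. The unit weight used in [4] is thus the smallest positive weight that is safe under every query rule.

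## References

[1] K. Amin, A. Bie, W. Kong, U. Syed, and S. Vassilvitskii. Learning from synthetic data: Limitations of ERM. arXiv:2601.15468, 2026.

[2] D. Barzilai and O. Shamir. When models don't collapse: On the consistency of iterative MLE. In *NeurIPS*, 2025.

[3] A. Beygelzimer, S. Dasgupta, and J. Langford. Importance weighted active learning. In *ICML*, 2009.

[4] A. Beygelzimer, D. Hsu, J. Langford, and T. Zhang. Active learning with an ERM oracle. Manuscript.

[5] A. Beygelzimer, D. Hsu, J. Langford, and T. Zhang. Agnostic active learning without constraints. In *NIPS*, 2010.

[6] S. Dasgupta, D. Hsu, and C. Monteleoni. A general agnostic active learning algorithm. In *NIPS*, 2007.

[7] A. Dey and D. Donoho. Universality of the $\pi^2/6$ pathway in avoiding model collapse. arXiv:2410.22812, 2024.

[8] D. Dmitriev, H. E. Franck, C. Heinzler, and A. Sanyal. Learning in an echo chamber: Online learning with replay adversary. arXiv:2509.25135, 2025.

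[9] M. Gerstgrasser et al. Is model collapse inevitable? Breaking the curse of recursion by accumulating real and synthetic data. arXiv:2404.01413, 2024.

[10] S. Hanneke. A bound on the label complexity of agnostic active learning. In *ICML*, 2007.

[11] S. Hanneke. Agnostic active learning is always better than passive learning. In *NeurIPS*, 2025.

[12] D. Hsu. *Algorithms for Active Learning*. PhD thesis, UC San Diego, 2010.

[13] T.-K. Huang, A. Agarwal, D. Hsu, J. Langford, and R. E. Schapire. Efficient and parsimonious agnostic active learning. In *NIPS*, 2015.

[14] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3):291–307, 2005.

[15] When does self-consuming training match the clean PAC rate? arXiv:2612.20411, 2026.
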